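# Measuring Hallucinations in the Null Space: Assessment from a Single Scan and Its Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoders for ill-posed inverse problems hallucinate details that the measurements cannot reveal. Assessing these errors therefore seems to require ground truth or a trusted image model. We prove that it requires neither, once the image is multiplied by a weak, known, random gain before acquisition. For every decoder, however unstable, the proportion of hallucinated details in a reconstruction can be estimated from the single measurement that produced it. The guarantee is uniform over all bounded images and needs no rank assumption on the forward operator. For $n$ pixels the optimal accuracy is of order $\log\log n/\log n$. For stable decoders we give an explicit unbiased formula for the squared error on any region, including its null-space part, and we identify $n^{-1/4}$ as the critical strength of the gain. We also show that a generative prior has the correct posterior on local details if and only if it denoises the measurements optimally, with bounds independent of the dimension.

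## 1 Introduction

A learned decoder can return a convincing image that agrees with the data and contains false structures. In the inverse problem

$$y=f(x)+e, \tag{1.1}$$

the cause often lies in the forward model $f$. Iagaru, Gottschling, Hansen and Garnier [1], building on [2], show that a consistent decoder can only hallucinate details that are nearly invisible in $y$, and that such hallucinations can be inevitable. This leaves the user with a basic question:

> *If the false details cannot be seen in the data, can the data tell us how much of the reconstruction is false?*

The methods of [1] give a partial answer. They exhibit other images compatible with $y$, which shows that a hallucination is possible. They do not give an upper bound on the error or determine how many hallucinations have occurred. Generative models could supply more information, but [1] notes that their use appears to depend on guarantees against out-of-distribution samples, which are unavailable.

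We show that a weak randomisation of the acquisition changes the answer. It can be far too weak to remove the hallucinations and still strong enough to measure them.

### 1.1 Related Work

Hallucination maps [3] and null-space calibration tests [4] use reference images. Priors learned from earlier reconstructions can be overconfident in ways that the measurements cannot reveal [5].

Stein's unbiased risk estimate [6, 7] needs no reference. For a rank-deficient operator, however, it estimates only the error outside the null space [8]. ENSURE [9] averages over random operators to approach the full error, but its Lemma 1 neglects the dependence of the error on the operator. Cross-validation [10] estimates the global Euclidean error from measurements withheld from the decoder. Varying the operator can make an image model identifiable from many scans [11]. Known random modulations are familiar from ghost imaging [12] and spread-spectrum MRI [13]. To our knowledge, no earlier result estimates the realised local errors of an arbitrary decoder, null space included, from the one scan that the decoder uses.

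The logarithmic rate for nonsmooth functionals, and the use of polynomial approximation and moment matching, come from [14, 15]. Those papers treat a fixed functional of a fully observed signal.

General stability bounds for posteriors [16, 17] involve a distance between whole priors, which typically grows with $n$. The robustness theorem of [18] concerns the regime in which the image can be recovered. Verdú's identity [19] controls the posterior mean of the *measured* component under a wrong prior. Our main technical step passes from that mean to the local posterior laws of *unmeasured* details. We also use the idea that a small information budget forces posterior decorrelation [20, 21].

### 1.2 Contributions

We summarise the results informally. Precise statements are in §3.

**Main result 1.1 (Hallucinations Can Be Counted – Theorem 3.1).** *Under a random gain of any fixed strength, one scan determines the proportion of hallucinated details of any decoder, up to an error of optimal order $\log\log n/\log n$. No prior, training set or held-out measurement is needed.*

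**Main result 1.2 (An Explicit Formula and a Sharp Threshold – Theorem 3.2, Proposition 3.3).** *For a stable decoder and a gain of strength $\tau$, an explicit statistic estimates the full squared error at the optimal rate $\tau^{-2}n^{-1/2}$. For $n^{-1/4}\ll\tau\ll1$, hallucinations are measurable and remain unavoidable.*

**Main result 1.3 (Necessary and Sufficient Conditions for Locating Hallucinations – Theorem 3.4).** *A generative prior has nearly the correct posterior on most details if and only if it is a nearly optimal denoiser of the measurements. Its samples need not be in distribution.*

**Main result 1.4 (Random Frequencies Can Replace the Gain – Theorem 3.6).** *In Fourier imaging, hallucinations can be counted at the same rate without any gain, provided the sampling pattern contains the large coefficients and a small proportion of random ones.*

## 2 Preliminaries

### 2.1 Problem Outline

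Images are vectors $x\in[-1,1]^n$. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. The operator $A\in\mathbb R^{m\times n}$ has columns $a_v$, and we assume

$$\|A\|\le1,\qquad |a_v|\ge a>0,\qquad m\le Kn, \tag{2.1}$$

with $K\ge4$. The column condition says that every pixel contributes to the measurement. Normalised $4\times4$ average pooling has $a=1/4$. Eightfold Fourier undersampling has $a=8^{-1/2}$, whatever the mask.

Before acquisition, pixel $v$ is multiplied by the known gain $1+\tau\xi_v$, where $\xi\sim N(0,I_n)$ and $0<\tau\le1$. The data are $D=(\xi,Y)$, with

$$Y=g_\theta(\xi)+\sigma Z,\qquad g_\theta(\xi)=b+\tau A(\xi\odot x). \tag{2.2}$$

Here $Z\sim N(0,I_m)$ is independent of $\xi$, the level $\sigma>0$ is known, and the unknown is

$$\theta=(x,b)\in\Theta:=[-1,1]^n\times\{b:|b|^2\le Kn\}.$$

The linear model is $b=Ax$. Leaving $b$ free also covers unknown bounded noise and, more generally, $b=f(x)+e$ as in (1.1). Only the response to the gain must be linear.

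Let $\mathcal R$ be a partition of the pixels into regions of at most $r$ pixels, and let $\operatorname{avg}_R$ denote the average over $\mathcal R$. Unless stated otherwise, constants $C,c>0$ depend only on $r,a,K,\tau,\sigma$. In particular, they do not depend on $n$, the decoder or any prior. Put

$$\omega(t)=\frac{\log\log(16+1/t)}{\log(16+1/t)},\qquad\omega(0)=0 .$$

### 2.2 Definitions

**Definition 2.1 (Local Score).** A local score is a function

$$H(x,D)=\operatorname{avg}_R h_R(x_R,D),$$

where each $h_R$ takes values in $[0,1]$, is $1$-Lipschitz in $x_R$, and is measurable in $D$.

No regularity in $D$ is required, so a score may involve any decoder.

**Remark 2.2 (The Proportion of Hallucinated Details).** Let $\phi$ be a measurable decoder, possibly set-valued. If it is randomised, fix its seed. Let $\|\cdot\|_R$ be a seminorm on $\mathbb R^R$ dominated by the Euclidean norm, such as the per-pixel $\ell^1$ norm used in [1]. Put $d_R=\sup_{z\in\phi(D)}\|x_R-z_R\|_R$. For a threshold $\eta$ and a margin $0<\eta'\le1$, take

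$$h_R=\min\{\eta',(d_R-\eta)_+\}. \tag{2.3}$$

Then $H/\eta'$ lies between the proportions of regions with $d_R\ge\eta+\eta'$ and with $d_R>\eta$. This is the sense in which we count hallucinations.

One may multiply $h_R$ by any indicator depending on $D$. For the observed noise vector, the other conditions for detail transfer in [1, Definition 2.5] are of this kind: they require the output to be realistic and concentrated.

For a prior $\pi$ on $\Theta$, let $P_\pi$ be the law of $D$ and $\pi_D$ the posterior. Let $\pi_D^R$ be the posterior law of $x_R$, and let $\bar g_\pi(D)=\pi_D(g_\theta(\xi))$ be the denoised measurement.

**Definition 2.3 (Two Errors of a Generative Prior).** Let $\mu$ be the true prior and $\nu$ a model. With $D\sim P_\mu$, the *local posterior error* and the *excess denoising error* are

$$\mathcal W(\mu,\nu)=\operatorname{avg}_R\mathbb E\,W_1(\mu_D^R,\nu_D^R),\qquad \Delta(\mu,\nu)=\frac1n\mathbb E|\bar g_\mu-\bar g_\nu|^2 ,$$

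where $W_1$ is the Wasserstein distance.

By orthogonality, $n\Delta=\mathbb E|g_\theta-\bar g_\nu|^2-\mathbb E|g_\theta-\bar g_\mu|^2$. Thus $\Delta$ refers only to measurement space, whereas $\mathcal W$ includes the null space.

## 3 Main Results

All proofs are in the Appendix.

### 3.1 Counting the Hallucinations of an Arbitrary Decoder

**Theorem 3.1 (Hallucinations Can Be Counted from One Scan).** *Assume (2.1) and (2.2).*

*(i) For every local score $H$ there is a statistic $\widehat H(D)$ such that*

$$\sup_{\theta\in\Theta}\Big(\mathbb E_\theta\big|\widehat H(D)-H(x,D)\big|^2\Big)^{1/2}\le C\,\omega(1/n).$$

*If the $h_R(\cdot,D)$ are polynomials of bounded degree, the bound improves to $Cn^{-c}$, with constants depending also on the degree.*

*(ii) The rate $\omega(1/n)$ is optimal for every $A$. For single-pixel regions and the mean absolute error of the decoder $\phi=0$, every statistic has worst-case error at least $c\,\omega(1/n)$ when $n$ is large.*

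The quantity estimated is the realised error of the reconstruction in hand, for a fixed and arbitrary image. The decoder may use all the data, including $\xi$.

The mechanism is that changing $\xi_v$ moves $Y$ in the known direction $a_v$ at the unknown speed $\tau x_v$. The likelihood $p_\theta(y\mid\xi)$ therefore satisfies

$$\partial_{\xi_v}p_\theta=-\tau x_v\,\partial_{a_v}p_\theta, \tag{3.1}$$

where $\partial_{a_v}$ is the derivative in $y$ along $a_v$. There is one such equation for each pixel, regardless of the rank of $A$.

### 3.2 An Explicit Formula and the Critical Strength

For stable decoders, (3.1) can be integrated directly. Put $t_v=\langle a_v,Y\rangle/|a_v|^2$ and

$$\widehat E_v=\phi_v(D)^2-\frac2\tau\int_0^{t_v}\big(\xi_v\phi_v-\partial_{\xi_v}\phi_v\big)(\xi,Y-ta_v)\,dt+\frac{(\xi_v^2-1)\,t_v^2}{2\tau^2}. \tag{3.2}$$

**Theorem 3.2 (An Unbiased Error Formula Including the Null Space).** *Let each $\phi_v$ be a $C^1$ function of $(\xi,y)$ with $|\phi_v|\le1$ and $|\nabla\phi_v|\le\Lambda$. Allow $\sigma=0$, and allow $b$ to be any random vector independent of $\xi$ with finite fourth moment. Then, for every image $x$,*

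$$\mathbb E\widehat E_v=\mathbb E(\phi_v(D)-x_v)^2 .$$

*Moreover, for every nonempty set $B$ of pixels,*

$$\mathbb E\Big[\frac1{|B|}\sum_{v\in B}\Big(\widehat E_v-(\phi_v(D)-x_v)^2\Big)\Big]^2\le\frac{C(1+\Lambda)^2}{\tau^4|B|}\Big(1+\frac1{|B|}\sum_{v\in B}\mathbb E\,t_v^4\Big),$$

*where $C$ depends only on $a$.*

Formula (3.2) uses no noise model, and the $t_v$ in the bound are observed. The next result shows that the dependence on $\tau$ and $n$ is optimal. It also shows that a weak gain leaves the problem ill-posed.

**Proposition 3.3 (Measurable but Unavoidable).** *Suppose $\dim\ker A\ge\beta n$. Allow $\tau\ge0$, and restrict to $x\in\mathcal N=\ker A\cap[-1,1]^n$ with $b=Ax=0$.*

*(i) Every single-valued decoder satisfies*

$$\sup_{x\in\mathcal N}\frac1n\mathbb E|\phi(D)-x|^2\ge\frac{\beta^2}4-\frac{\tau^2}{\sigma^2}.$$

*(ii) For $n\ge n_0(\beta)$, every estimator $T$ of the squared error of $\phi=0$ satisfies*

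$$\sup_{x\in\mathcal N}\mathbb E\Big|T(D)-\frac{|x|^2}n\Big|\ge c(\beta)\min\Big\{1,\frac{\sigma^2}{\tau^2\sqrt n}\Big\}.$$

In particular, consistent assessment is impossible when $\tau=0$, and remains so for $\tau=O(n^{-1/4})$.

### 3.3 Necessary and Sufficient Conditions for Locating Hallucinations

To assign a probability of being false to an individual detail, one needs a prior. The following theorem characterises the priors that give the right answer.

**Theorem 3.4 (Measurement Space Controls the Null Space).** *Let $\mu,\nu$ be arbitrary priors on $\Theta$.*

*(i) $\mathcal W(\mu,\nu)\le C\,\omega(\Delta(\mu,\nu))$.*

*(ii) If both priors satisfy $b=Ax$, then $\Delta(\mu,\nu)\le C\,\mathcal W(\mu,\nu)^{1/2}$.*

*(iii) Suppose $\mathrm{KL}(P_\mu\|P_\nu)\le\kappa n$ at noise level $\sigma$. Write $\mathcal W_s$ for the local posterior error at noise level $s$. Then*

$$\int_\sigma^{2\sigma}\mathcal W_s(\mu,\nu)\,ds\le C\,\omega(\kappa).$$

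Thus, along any sequence of linear problems with fixed $r,a,K,\tau,\sigma$, we have $\mathcal W\to0$ if and only if $\Delta\to0$. The posterior itself may remain widely spread.

Without the gain, (i) fails. For $x\in\mathcal N$, the point masses at $x$ and $-x$ then have $\Delta=0$.

**Remark 3.5 (Realistic Samples Are Not Needed).** By data processing, (iii) applies whenever $\mathrm{KL}(\mu\|\nu)\le\kappa n$. This allows $\nu$ to put mass as small as $e^{-\kappa n}$ on the support of $\mu$.

For example, let $\mu$ be any nearest-neighbour Markov random field with $q$ grey levels on a square grid tiled by $L\times L$ patches. Let $\nu$ draw the patches independently from their marginals. The Markov property gives

$$\mathrm{KL}(\mu\|\nu)\le\sum_{\text{patches }B}I(x_B;x_{B^c})\le\frac{4n\log q}{L}.$$

For large $L$, these mosaics therefore give nearly correct local posteriors at most noise levels, despite their seams. This holds even for non-local operators such as Fourier undersampling.

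### 3.4 Random Frequencies in Place of a Random Gain

Let $U$ be an orthogonal $n\times n$ matrix. Group the entries of $Ux$ into coefficients $\hat x_j$ of dimension one or two, as for the Fourier transform of a real image. Fix a set $S_0$ of coefficients and a budget $w\in(0,1]$.

Draw $t$ uniformly from $[0,w]$. Measure each coefficient in $S_0$ once. In addition, measure every coefficient an independent $\mathrm{Poisson}(t)$ number of times. Each measurement has independent $N(0,\sigma^2I)$ noise. The data $D$ consist of $t$ and all the measurements.

**Theorem 3.6 (Counting Hallucinations in Fourier Imaging).** *Let*

$$\mathcal M=\{x\in[-1,1]^n:\ |\hat x_j|\le\log n\text{ for all }j\notin S_0\}.$$

*For every local score $H$ there is a statistic $\widehat H$ with*

$$\sup_{x\in\mathcal M}\Big(\mathbb E_x\big|\widehat H(D)-H(x,D)\big|^2\Big)^{1/2}\le C(r,\sigma,w)\,\omega(1/n).$$

By Parseval's identity, at most $n/\log^2n$ coefficients of any image exceed $\log n$. The hypothesis asks that they lie in the fixed part of the mask, for instance a fully sampled centre. The decoder may again use every measurement.

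## 4 Methods for Assessing Hallucinations

### 4.1 Decoder-Dependent Method

For a stable decoder and a region of interest $B$, average (3.2) over $B$. Each term is a one-dimensional integral of the decoder and one of its derivatives.

Theorem 3.1 also allows hallucination *detectors* to be validated. Suppose a detector marks regions as trusted, using one of $J$ fixed thresholds. For each threshold, multiply (2.3) by the indicator that $R$ is trusted. The resulting scores $H_j$ count the hallucinations that the detector misses, and

$$\mathbb E\max_{j\le J}|\widehat H_j-H_j|\le C\sqrt J\,\omega(1/n).$$

The threshold can therefore be chosen on the scan itself.

### 4.2 Decoder-Agnostic Method

Given $D$, the least expected error that any decoder can achieve on $R$ is

$$\rho_R(\mu)=\min_z\mu_D\big(\|x_R-z\|_R\big).$$

Since $|\rho_R(\mu)-\rho_R(\nu)|\le W_1(\mu_D^R,\nu_D^R)$, Theorem 3.4 gives

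$$\operatorname{avg}_R\mathbb E|\rho_R(\mu)-\rho_R(\nu)|\le C\,\omega(\Delta).$$

This is a two-sided, average-case counterpart of the feasible-set bound in [1].

Candidate models can be compared without reference images. By Stein's formula [6],

$$\mathbb E\big[|Y-\bar g_\nu|^2+2\sigma^2\operatorname{div}_y\bar g_\nu\big]=n\Delta(\mu,\nu)+\text{a term independent of }\nu .$$

## 5 Discussion

The results have several limits.

- The acquisition must be randomised, as Proposition 3.3 shows. The gain must act before information is lost, which not every instrument permits. Theorem 3.6 requires random points in frequency space and does not cover random lines.
- The statistics in Theorems 3.1 and 3.6 come from a minimax argument. We do not give an efficient algorithm for them. The explicit formula covers squared error and stable decoders.
- The logarithmic rate is optimal but slow, and the constants are not optimised. We report no experiments.
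- The guarantees average over many regions or pixels. They do not certify a single small lesion.
- Theorem 3.4 concerns the exact posterior of the model, so sampler error must be added. Stein's formula ranks models by $\Delta$ but does not certify that $\Delta$ is small.

## 6 Conclusion

A detail that the data cannot reveal cannot be reliably reconstructed. The number of such details that a decoder gets wrong can nevertheless be measured, from one weakly randomised scan and without any image model. Under the same randomisation, the local reliability of a generative prior is decided by its performance in measurement space, without any out-of-distribution detection.

## References

[1] D. Iagaru, N. M. Gottschling, A. C. Hansen, J. Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146, 2026.

[2] N. M. Gottschling, V. Antun, A. C. Hansen, B. Adcock. The troublesome kernel. *SIAM Review*, 2025.

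[3] S. Bhadra, V. A. Kelkar, F. J. Brooks, M. A. Anastasio. On hallucinations in tomographic image reconstruction. *IEEE Trans. Med. Imaging*, 2021.

[4] Y. Guo, D. Deng, P. Grover. Separating intrinsic ambiguity from estimation uncertainty in deep generative models for linear inverse problems. arXiv:2605.15050, 2026.

[5] A. Siahkoohi, S. Alemohammad. Priors learned from legacy reconstructions inherit undetectable overconfidence. arXiv:2607.21721, 2026.

[6] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[7] P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[8] Y. C. Eldar. Generalized SURE for exponential families. *IEEE Trans. Signal Process.*, 2009.

[9] H. K. Aggarwal et al. ENSURE: a general approach for unsupervised training of deep image reconstruction algorithms. arXiv:2010.10631.

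[10] R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inf. Theory*, 2009.

[11] J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *J. Mach. Learn. Res.*, 2023.

[12] J. H. Shapiro. Computational ghost imaging. *Phys. Rev. A*, 2008.

[13] G. Puy et al. Spread spectrum magnetic resonance imaging. *IEEE Trans. Med. Imaging*, 2012.

[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[15] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[16] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 2020.

[17] B. Hosseini, Z. Huang. Error analysis of Bayesian inverse problems with generative priors. arXiv:2601.17374, 2026.

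[18] A. Jalal, S. Karmalkar, A. G. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[19] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

[20] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[21] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[22] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[23] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.

[24] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

## Appendix

Let $\gamma$ denote the standard Gaussian density in any dimension. Let $\mathcal P_k$ be the set of polynomials on $[-1,1]^R$ that have degree at most $k$ in each variable and are bounded by $1$. We use the following classical facts.

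- **Jackson's theorem.** A positive linear operator that preserves constants maps each $1$-Lipschitz function on $[-1,1]^R$ to a polynomial of degree at most $k$ in each variable, with uniform error at most $C/k$.
- **Markov's inequality.** If $P\in\mathcal P_k$, then $|\partial_vP|\le k^2$. By iteration, the coefficients of $P$ are at most $k^{2rk}$ in modulus.
- **Gaussian logarithmic Sobolev inequality.** A probability density $q\propto f\gamma$ satisfies $\mathrm{KL}(q\|\gamma)\le\frac12\mathbb E_q|\nabla\log f|^2$.
- **Mismatched estimation identity [19].** Applied conditionally on $\xi$, with noise variance $t$, it reads
$$\frac d{dt}\mathrm{KL}(P_\mu\|P_\nu)=-\frac{n\,\Delta(\mu,\nu)}{2t^2}. \tag{A.1}$$

### A. From Measurement Space to the Null Space

**Proposition A.1.** *For all priors $\mu,\nu$ on $\Theta$, all integers $k\ge2$ and all $\delta\in(0,1/2]$,*

$$\operatorname{avg}_R\mathbb E\sup_{P\in\mathcal P_k}\big|\mu_D^R(P)-\nu_D^R(P)\big|\le C\delta+(k/\delta)^{Ck}\Delta(\mu,\nu)^{1/16}. \tag{A.2}$$

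*The constant is uniform for $\sigma$ in compact subsets of $(0,\infty)$.*

*Proof.* Dividing $Y$ by $\sigma$ changes only $\tau$ and $K$, so take $\sigma=1$. The restriction $\tau\le1$ is not used in this proof.

Let $p_\pi(y\mid\xi)$ be the density of $Y$ under a prior $\pi$, and put $\ell=\log(p_\mu/p_\nu)$. Then $\nabla_y\ell=\bar g_\mu-\bar g_\nu$.

Let $\mathbb P$ be the true law of $(\theta,D)$. Let $\mathbb Q$ be the law obtained by drawing $D\sim P_\mu$ and then $\theta\sim\nu_D$. Explicitly,

$$d\mathbb Q=e^{\ell(\xi,y)}\,\gamma(\xi)\,\gamma(y-g_\theta(\xi))\,\nu(d\theta)\,d\xi\,dy. \tag{A.3}$$

Since $\Theta$ is compact, the derivatives of $\log p_\pi$ and of the posterior means grow at most polynomially, while $\gamma(\xi)p_\mu$ has Gaussian decay. This justifies the integrations by parts below.

Fix $R$, and let $A_R$ be the corresponding submatrix. Let $J>0$ be any upper bound for $\mathbb E|A_R^\top\nabla_y\ell|^2$. We prove

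$$\mathbb E\sup_{P\in\mathcal P_k}\big|\mu_D^R(P)-\nu_D^R(P)\big|\le C\delta\big(1+\mathbb E|A_R^\top Y|^2\big)+(k/\delta)^{Ck}J^{1/16}. \tag{A.4}$$

This implies (A.2) by Jensen's inequality, because $|\mathcal R|\ge n/r$ and

$$\sum_R\mathbb E|A_R^\top Y|^2\le Cn,\qquad\sum_R\mathbb E|A_R^\top\nabla_y\ell|^2\le n\Delta .$$

The left side of (A.4) is at most $2$, so we may assume $J\le(a/2)^4$.

**Step 1: the residuals of the model.** Let $e\in\mathbb R^m$ be fixed. Integrating by parts in (A.3) gives

$$\mathbb E_{\mathbb Q}\langle e,Y-g_\theta\rangle^2=|e|^2+\mathbb E_{\mathbb Q}\big[\langle e,Y-g_\theta\rangle\langle e,\nabla_y\ell\rangle\big].$$

Hence

$$\mathbb E_{\mathbb Q}\langle e,Y-g_\theta\rangle^2\le2|e|^2+\mathbb E\langle e,\nabla_y\ell\rangle^2. \tag{A.5}$$

**Step 2: the likelihood ratio is nearly flat in the gain.** Fix $v\in R$ and put

$$j=\partial_{a_v}\ell,\qquad s=\partial_{\xi_v}\ell,\qquad\bar x_\pi=\pi_D(x_v),\qquad w=\bar x_\mu-\bar x_\nu .$$

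Averaging (3.1) over $\pi$ gives $\partial_{\xi_v}p_\pi=-\tau\partial_{a_v}(p_\pi\bar x_\pi)$. Dividing by $p_\pi$ and subtracting the cases $\pi=\mu,\nu$ yields

$$s=-\tau p_\mu^{-1}\partial_{a_v}(p_\mu w)-\tau\bar x_\nu j .$$

Multiply by $s$ and integrate by parts along $a_v$. Since $\partial_{a_v}s=\partial_{\xi_v}j$, we can then integrate by parts in $\xi_v$:

$$\begin{aligned}\mathbb Es^2&=\tau\,\mathbb E[w\,\partial_{\xi_v}j]-\tau\,\mathbb E[\bar x_\nu js]\\&=-\tau\,\mathbb E\Big[j\big(\partial_{\xi_v}w+w\,\partial_{\xi_v}\log p_\mu-w\,\xi_v\big)\Big]-\tau\,\mathbb E[\bar x_\nu js].\end{aligned}$$

The derivatives appearing here are

$$\partial_{\xi_v}\log p_\mu=\tau\mu_D\big(x_v\langle a_v,Y-g_\theta\rangle\big),\qquad\partial_{\xi_v}\bar x_\pi=\tau\operatorname{Cov}_{\pi_D}\big(x_v,\,x_v\langle a_v,Y-g_\theta\rangle\big).$$

They have $L^2(P_\mu)$ norm at most $C$. For $\mu$ this holds because the residual is standard Gaussian under $\mathbb P$. For $\nu$ it follows from (A.5). Since $|w|\le2$ and $\mathbb Ej^2\le J$, we obtain $\mathbb Es^2\le C\sqrt J+\tau\sqrt{J\,\mathbb Es^2}$. Therefore

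$$\mathbb E(\partial_{\xi_v}\ell)^2\le C\sqrt J. \tag{A.6}$$

**Step 3: reduction to bounded dimension.** Put $\vartheta=J^{1/4}$. Let $\Pi$ be the spectral projection of $A_RA_R^\top$ onto the eigenvalues larger than $\vartheta^2$. Let $V$ be its range, and put $\Pi'=I-\Pi$ and $c_v=\Pi a_v$. For all $v\in R$ and $z\in\mathbb R^m$,

$$|\Pi'a_v|\le\vartheta,\quad |c_v|\ge\frac a2,\quad|\Pi z|\le\frac{|A_R^\top z|}{\vartheta},\quad|A_R^\top\Pi z|^2+|A_R^\top\Pi'z|^2=|A_R^\top z|^2. \tag{A.7}$$

Split the data into

$$D_0=(\xi_{R^c},\Pi'Y),\qquad u=\xi_R,\qquad y_V=\Pi Y,$$

and set $z=y_V-\Pi g_\theta(\xi)$. By (A.3), the $\mathbb Q$-density of $(u,z)$ given $(\theta,D_0)$ is proportional to $f(u,z)\gamma(u)\gamma(z)$, where $f=\gamma(\Pi'(Y-g_\theta))\,e^\ell$. In these coordinates,

$$\nabla_z\log f=\Pi\nabla_y\ell,\qquad\partial_{u_v}\log f=\tau x_v\langle\Pi'a_v,Y-g_\theta\rangle+\partial_{\xi_v}\ell+\tau x_v\langle c_v,\nabla_y\ell\rangle .$$

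By (A.5)–(A.7),

$$\mathbb E_{\mathbb Q}|\nabla\log f|^2\le J/\vartheta^2+C\big(\vartheta^2+J+\sqrt J\big)\le C\sqrt J .$$

Let $\mathbb Q^*$ have the same $(\theta,D_0)$-marginal as $\mathbb Q$, with $(u,z)$ replaced by an independent standard Gaussian vector. The logarithmic Sobolev inequality and Pinsker's inequality give $\|\mathbb Q-\mathbb Q^*\|_1\le CJ^{1/4}$. The same argument with $\nu=\mu$, keeping $\Pi$ fixed, applies to $\mathbb P$ and defines $\mathbb P^*$. Thus

$$\|\mathbb P-\mathbb P^*\|_1+\|\mathbb Q-\mathbb Q^*\|_1\le\varepsilon:=CJ^{1/4}. \tag{A.8}$$

We have $\Pi g_\theta(\xi)=\zeta+\tau\sum_{v\in R}u_vx_vc_v$, where $\zeta$ depends only on $(\theta,D_0)$. For a bounded function $h$ of $x_R$, define

$$F_h(D_0,u,y_V)=\int h(x_R)\,\gamma\Big(y_V-\zeta-\tau\sum_{v\in R}u_vx_vc_v\Big)\big[\mathbb P(d\theta\mid D_0)-\mathbb Q(d\theta\mid D_0)\big].$$

Let $\|\cdot\|$ be the $L^1$ norm for the measure $\mathrm{Law}(D_0)\otimes\gamma(u)du\otimes dy_V$. With respect to this measure, $F_h$ is the density of the $D$-marginal of $h\cdot(\mathbb P^*-\mathbb Q^*)$.

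Since $\mathbb P$ and $\mathbb Q$ have the same $D$-marginal, (A.8) gives $\|F_1\|\le\varepsilon$. Direct differentiation gives, for every multi-index $\alpha$,

$$\partial_u^\alpha F_1=\prod_{v\in R}(-\tau\partial_{c_v})^{\alpha_v}F_{x^\alpha}. \tag{A.9}$$

It remains to bound the left side and invert the derivatives on the right.

**Step 4: all derivatives in the gain are small.** The function $F_1$ is entire in $u$, and

$$\int|F_1(D_0,u,y_V)|\,dy_V\le2e^{\tau^2|\operatorname{Im}u|^2/2}. \tag{A.10}$$

For $q\in\mathbb R^R$ let $N(q)=\|F_1(\cdot,\cdot+iq,\cdot)\|$. Fix $q$ with $|q|^2\le r$. The map

$$t\mapsto\gamma(u+tq)\,F_1(D_0,u+tq,y_V),\qquad t\in\mathbb C,$$

is entire with values in $L^1(\mathrm{Law}(D_0)\otimes du\otimes dy_V)$. Its norm is $e^{|q|^2(\operatorname{Im}t)^2/2}N(q\operatorname{Im}t)$. This is at most $\varepsilon$ on the real axis, and at most $C$ for $0\le\operatorname{Im}t\le2$. The three-lines theorem gives $N(q)\le C\varepsilon^{1/2}$.

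A further real shift $q'$ with $|q'|^2\le r$ replaces the weight $\gamma(u)$ by $\gamma(u-q')$. The Cauchy–Schwarz inequality and (A.10) then give

$$\|F_1(\cdot,\cdot+q'+iq,\cdot)\|\le CN(q)^{1/2}\le C\varepsilon^{1/4}.$$

Cauchy's formula on the unit polydisc yields

$$\|\partial_u^\alpha F_1\|\le C\,\alpha!\,\varepsilon^{1/4}. \tag{A.11}$$

**Step 5: inversion.** Fix a Schwartz function $\psi$ on $\mathbb R$ with $\hat\psi=1$ on $[-1,1]$. Fix also $\chi\in L^1(\mathbb R)$ with $\hat\chi(s)=1/(is)$ for $|s|\ge1$. Such a $\chi$ exists because any smooth extension of this multiplier lies in $H^1(\mathbb R)$.

With $\lambda=\delta^{3/2}$, define operators acting on the variable $y_V$:

$$L_vF=\int F(y_V-tc_v)\,\lambda\psi(\lambda t)\,dt,\qquad M_vF=\int F(y_V-tc_v)\,\chi(\lambda t)\,dt,\qquad T=\prod_{v\in R}(I-L_v).$$

They commute. On $L^1$ we have $\|T\|\le C$ and $\|M_v\|\le C/\lambda$. Comparing Fourier multipliers shows that $(I-L_v)M_v\partial_{c_v}=I-L_v$. Hence (A.9) and (A.11) give

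$$\|TF_{x^\alpha}\|\le C\,(C/\lambda)^{|\alpha|}\,\alpha!\,\varepsilon^{1/4}.$$

Summing over monomials and using the coefficient bound,

$$\Big\|\sup_{P\in\mathcal P_k}|TF_P|\Big\|\le(k/\delta)^{Ck}\varepsilon^{1/4}. \tag{A.12}$$

For the remaining low frequencies, let $\Omega=\{y_V:|\langle c_v,y_V\rangle|\le\delta^{-1/2}\text{ for all }v\in R\}$. By (A.7) and Chebyshev's inequality,

$$\mathbb P(\Omega^c)\le\delta\,\mathbb E|A_R^\top Y|^2. \tag{A.13}$$

A line $t\mapsto y_V+tc_v$ meets $\Omega$ in a parameter interval of length at most $8\delta^{-1/2}/a^2$. Let $|L_v|$ denote $L_v$ with $\psi$ replaced by $|\psi|$. Fubini's theorem then gives

$$\big\|1_\Omega|L_v|G\big\|\le C\lambda\delta^{-1/2}\|G\|=C\delta\|G\| .$$

Now $I-T=\sum_vL_v\prod_{v'<v}(I-L_{v'})$, and $\bar F=\sup_{P\in\mathcal P_k}|F_P|$ satisfies $\|\bar F\|\le2$. Therefore

$$\Big\|1_\Omega\sup_{P\in\mathcal P_k}|(I-T)F_P|\Big\|\le\sum_{v\in R}\Big\|1_\Omega|L_v|\prod_{v'<v}(I+|L_{v'}|)\bar F\Big\|\le C\delta. \tag{A.14}$$

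Finally, let $P_D\in\mathcal P_k$ be any measurable choice. By (A.8),

$$\mathbb E\big[1_\Omega(\mu_D^R-\nu_D^R)(P_D)\big]=\int1_\Omega P_D\,d(\mathbb P-\mathbb Q)\le\varepsilon+\|1_\Omega\bar F\| .$$

Choose $P_D$ to approach the supremum, and combine (A.12)–(A.14). This proves (A.4). ∎

### B. Proof of Theorem 3.4

**(i)** A $1$-Lipschitz function vanishing at the origin is bounded by $\sqrt r$ on $[-1,1]^R$. Kantorovich duality, Jackson's theorem and (A.2) with $\delta=1/k$ give

$$\mathcal W\le C/k+k^{Ck}\Delta^{1/16}\qquad(k\ge2). \tag{B.1}$$

For small $\Delta>0$, take $k=\lfloor c/\omega(\Delta)\rfloor$, with $c$ so small that $k^{Ck}\le\Delta^{-1/32}$. For $\Delta=0$, let $k\to\infty$. For $\Delta$ bounded away from zero, use $\mathcal W\le2\sqrt r$.

**(ii)** Let $w=\mu_D(x)-\nu_D(x)$. Then $\bar g_\mu-\bar g_\nu=A((1+\tau\xi)\odot w)$. We have $|w_v|\le2$, and $|w_v|\le W_1(\mu_D^R,\nu_D^R)$ for $v\in R$. By the Cauchy–Schwarz inequality,

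$$\Delta\le\frac1n\sum_v\mathbb E(1+\tau\xi_v)^2w_v^2\le C\Big(\frac1n\sum_v\mathbb Ew_v^4\Big)^{1/2}\le C\,\mathcal W^{1/2}.$$

**(iii)** By (A.1), $\int_\sigma^{2\sigma}\Delta_s\,ds\le C\kappa$. Integrate (B.1), apply Jensen's inequality, and choose $k$ as in (i) with $\kappa$ in place of $\Delta$. ∎

### C. Proof of Theorem 3.1

We may assume that $n$ is large. Two lemmas reduce the upper bound to Proposition A.1.

**Lemma C.1.** *Let $\Theta$ be a compact metric space. Suppose the laws $P_\theta$ are dominated by one probability measure and are continuous in total variation. Let $H(\theta,D)\in[0,1]$ be continuous in $\theta$ and measurable in $D$. Then*

$$\min_{\widehat H}\sup_\theta\mathbb E_\theta(\widehat H-H)^2=\sup_\nu\mathbb E_\nu\operatorname{Var}(H\mid D),$$

*where the supremum on the right is over all priors.*

*Proof.* The $[0,1]$-valued statistics form a weakly compact convex subset of the $L^2$ space of the dominating measure. The Bayes risk is convex and norm-continuous on this set, hence weakly lower semicontinuous. It is affine and weakly continuous in $\nu$, since the risk is continuous in $\theta$. Sion's theorem [22] exchanges the minimum and the supremum. For fixed $\nu$, the best statistic is $\mathbb E_\nu[H\mid D]$. ∎

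**Lemma C.2.** *Let $\theta\sim\nu$, and let $S$ be a function of $\theta$ with at most $(2n+1)^r$ values. Write $\nu^S$ for the conditional prior. Then $\mathbb E_S\Delta(\nu^S,\nu)\le Cn^{-1/5}$.*

*Proof.* Let $M(t)$ and $M_S(t)$ be the least mean squared errors for estimating $g_\theta(\xi)$ at noise variance $t$, without and with knowledge of $S$. Then $n\,\mathbb E_S\Delta(\nu^S,\nu)=M-M_S$.

Put $t=\sigma^2$ and $h=n^{-3/4}$. The quantity $\mathbb E_S\mathrm{KL}(\nu^S\|\nu)$ is the entropy of $S$, so (A.1) gives

$$\int_t^{t+h}(M-M_S)\le C\log n .$$

Let $t'\in[t,t+h]$. Adding noise cannot reduce the error, so $M(t')\ge M(t)$.

To bound $M_S(t')$, use the estimator that is optimal at variance $t$. Given $(\theta,\xi)$, its loss is at most $8(Kn+|\xi|^2)$. By Pinsker's inequality, $N(0,tI_m)$ and $N(0,t'I_m)$ are within $C\sqrt m\,h$ in total variation. Hence $M_S(t')\le M_S(t)+Cn^{3/2}h$. It follows that

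$$M(t)-M_S(t)\le Cn^{3/2}h+\frac{C\log n}h\le Cn^{3/4}\log n .$$

Dividing by $n$ proves the claim. ∎

**Proof of (i).** Fix a prior $\nu$. By Jackson's theorem, replace $h_R(\cdot,D)$ by $P_R(\cdot,D)\in\mathcal P_k$, with error at most $C/k$. Put $\widetilde H=\operatorname{avg}_RP_R$.

Fix a region $R'$, and let $S$ be $x_{R'}$ rounded to the grid of mesh $1/n$. Rounding changes $P_{R'}$ by at most $rk^2/n$. The posterior of $\nu^S$ is the law of $\theta$ given $(S,D)$. Conditioning on $S$ therefore gives

$$\mathbb E\big|\operatorname{Cov}(P_R,P_{R'}\mid D)\big|\le\frac{2rk^2}n+\mathbb E\sup_{P\in\mathcal P_k}\big|(\nu^S)_D^R(P)-\nu_D^R(P)\big| .$$

Average over $R$. Apply (A.2) with $\mu=\nu^S$, followed by Jensen's inequality and Lemma C.2. Averaging over $R'$ then gives

$$\mathbb E\operatorname{Var}(\widetilde H\mid D)\le Ck^2/n+C\delta+(k/\delta)^{Ck}n^{-1/80}. \tag{C.1}$$

Take $\delta=k^{-2}$ and $k=\lfloor c/\omega(1/n)\rfloor$ with $c$ small. Then $\mathbb E\operatorname{Var}(H\mid D)\le C/k^2$ for every $\nu$, and Lemma C.1 proves the bound.

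For polynomial scores no approximation is needed. Keep $k$ fixed in (C.1) and take $\delta$ to be a small negative power of $n$.

**Proof of (ii).** By [15, Lemma 1], for each even $k$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and whose means of $|x|$ differ by at least $c/k$.

Let $p$ be a probability density with mean zero, variance at most $1/2$, and Fourier transform supported in some interval $[-B,B]$. A normalised rescaling of $(\sin t/t)^4$ has these properties. Bernstein's inequality gives $\|p^{(k)}\|_1\le B^k$.

Draw $x\sim\nu_i^{\otimes n}$ and, independently, $e\sim p^{\otimes n}$. Put $b=A(x+e)$. Then $(x,b)\in\Theta$ with probability tending to one. The data are a randomised function of the independent pairs $(\xi_v,(1+\tau\xi_v)x_v+e_v)$.

By Taylor's formula in $L^1$ and moment matching, the total variation distance between the two laws of $D$ is at most

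$$\frac{nB^k\,\mathbb E|1+\tau\xi_1|^k}{k!}\le\frac{nC^k}{\sqrt{k!}} .$$

This tends to zero for even $k\sim3\log n/\log\log n$. Under the two priors, $n^{-1}\sum_v|x_v|$ concentrates within $O(n^{-1/2})$ of values that differ by at least $c/k$. An estimator whose worst-case error were a sufficiently small multiple of $1/k$ would distinguish the two laws, which is impossible. ∎

### D. Proofs of Theorem 3.2 and Proposition 3.3

**Proof of Theorem 3.2.** Absorb $\sigma Z$ into $b$ and condition on $b$. Everything is then a function of $\xi$, with total derivatives $d_v=\partial_{\xi_v}+\tau x_v\partial_{a_v}$. Put

$$\Psi_v=\int_0^{t_v}\phi_v(\xi,Y-ta_v)\,dt,\qquad G_v=-\frac2\tau\Psi_v+\frac{\xi_vt_v^2+2\tau x_vt_v}{2\tau^2}.$$

We have $\partial_{a_v}t_v=1$ and $\partial_{a_v}\Psi_v=\phi_v$. Hence

$$(\xi_v-d_v)\Psi_v=\xi_v\Psi_v-\partial_{\xi_v}\Psi_v-\tau x_v\phi_v,$$

$$(\xi_v-d_v)(\xi_vt_v^2+2\tau x_vt_v)=(\xi_v^2-1)t_v^2-2\tau^2x_v^2 .$$

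Comparing with (3.2),

$$\widehat E_v-(\phi_v-x_v)^2=(\xi_v-d_v)G_v .$$

The right side has mean zero by Gaussian integration by parts. Integrating by parts twice, as in [6, 7], gives

$$\mathbb E\Big(\sum_{v\in B}(\xi_v-d_v)G_v\Big)^2=\sum_{v\in B}\mathbb EG_v^2+\sum_{u,v\in B}\mathbb E\,d_uG_v\,d_vG_u\le\sum_{v\in B}\mathbb E\big(G_v^2+|dG_v|^2\big).$$

The map $\xi\mapsto Y$ is $1$-Lipschitz. Thus $|dt_v|\le1/a$, $|\Psi_v|\le|t_v|$ and $|d\Psi_v|\le1/a+2\Lambda|t_v|$. Consequently

$$|G_v|+|dG_v|\le C(1+\Lambda)\tau^{-2}(1+|\xi_v|)(1+t_v^2).$$

Given $b$, the variable $t_v$ is Gaussian, so $\mathbb E\,\xi_v^2t_v^4\le C\,\mathbb Et_v^4$. Averaging over $b$ completes the proof. ∎

**Proof of Proposition 3.3.** Let $X$ be the Euclidean projection of $G\sim N(0,I_n)$ onto $\mathcal N$, a construction borrowed from discrepancy theory [23]. The projection is odd and $1$-Lipschitz. Gaussian concentration therefore gives

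$$\mathbb Ee^{\langle z,X\rangle}\le e^{|z|^2/2}\quad(z\in\mathbb R^n),\qquad\operatorname{Var}|X|\le1. \tag{D.1}$$

Almost everywhere, the divergence of the projection is the dimension of the smallest face of $\mathcal N$ containing $X$ [24]. This dimension is at least $\beta n-\#\{v:|X_v|=1\}\ge\beta n-|X|^2$. Stein's identity gives

$$\beta n-\mathbb E|X|^2\le\mathbb E\langle G,X\rangle\le\big(n\,\mathbb E|X|^2\big)^{1/2}.$$

Since $\mathbb E|X|^2\le n$, it follows that $\mathbb E|X|^2\ge\beta^2n/4$.

**(i)** Use the law of $X$ as a prior $\pi$, and let $z=\mathbb E[X\mid D]$. The variational formula for relative entropy and (D.1) give $|z|^2\le\mathrm{KL}(\pi_D\|\pi)+|z|^2/2$. Hence

$$\mathbb E|z|^2\le2I(X;D)\le\sigma^{-2}\,\mathbb E|\tau A(\xi\odot X)|^2\le n\tau^2/\sigma^2 .$$

The Bayes error is $\mathbb E|X|^2-\mathbb E|z|^2$, which proves (i).

**(ii)** Compare $x=0$ with $x=\rho X$, where $\rho^2=\min\{1,c_0\sigma^2/(\tau^2\sqrt n)\}$. Put

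$$M=(\tau/\sigma)^2\operatorname{diag}(\xi)A^\top A\operatorname{diag}(\xi).$$

Then $\mathbb E\|M\|_F^2\le3n(\tau/\sigma)^4$, so $\rho^2\|M\|_F\le18c_0$ with probability at least $0.99$.

Condition on such a $\xi$, and let $X'$ be an independent copy of $X$. Applying (D.1) twice, the $\chi^2$ divergence between the two laws of $Y$ satisfies

$$1+\chi^2=\mathbb Ee^{\rho^2\langle X,MX'\rangle}\le\mathbb Ee^{\rho^2\langle G,MX'\rangle}\le\mathbb Ee^{\rho^4|MG|^2/2}=\det(I-\rho^4M^2)^{-1/2}.$$

For a small absolute constant $c_0$, the two laws of $D$ are therefore within $1/4$ in total variation. For large $n$, (D.1) also gives $|\rho X|^2/n\ge\rho^2\beta^2/16$ with probability at least $0.9$. Testing whether $T$ exceeds $\rho^2\beta^2/32$ shows that its worst-case expected error is at least an absolute multiple of $\rho^2\beta^2$. ∎

### E. Proof of Theorem 3.6

By Lemma C.1, it suffices to bound $\mathbb E\operatorname{Var}(H\mid D)$ for an arbitrary prior on $\mathcal M$.

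Measure each coefficient at the times of an independent rate-one Poisson process, and measure $S_0$ also at time $0$. Let $\mathcal F_t$ be the record up to time $t$. It gives the same posterior as the data at that value of $t$. As before, replace $H$ by $\widetilde H_t=\operatorname{avg}_RP_R$, where the $P_R\in\mathcal P_k$ are $\mathcal F_t$-measurable and take values in $[0,1]$. Put

$$\alpha=k^{-r-2},\qquad\alpha'=1-e^{-\alpha},\qquad s=c_1\alpha/\log n .$$

**Step 1: random frequencies simulate a noisy observation of every pixel.** Let $y_j'$ be the first measurement of coefficient $j$ after time $t$. It is available by time $t+\alpha$ with probability $\alpha'$, independently over $j$. Let $y_j^0$ be the measurement at time $0$ if $j\in S_0$, and zero otherwise.

Let $z_j$ be the projection of $y_j'-y_j^0$ onto the ball of radius $2\log n$. By the definition of $\mathcal M$ and Gaussian tail bounds, $z=y'-y^0$ outside an event of probability $C/n$.

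We use Doeblin's splitting. In dimension at most two, and for a small absolute constant $c_1$, the function $\inf_{|h|\le2c_1\alpha}\gamma(\cdot-h)$ has integral at least $1-\alpha'$. Normalise it to a density $\gamma_0$.

If $y_j'$ is unavailable at time $t+\alpha$, draw $\hat G_j$ from $\gamma_0$. Otherwise, draw it from the density

$$\frac{\gamma(\cdot-sz_j)-(1-\alpha')\gamma_0}{\alpha'},$$

which is nonnegative. Given $(x,\mathcal F_t,y')$, the $\hat G_j$ are independent with laws $N(sz_j,I)$.

The vector $G=U^\top(\hat G+sy^0)$ is computed from $\mathcal F_{t+\alpha}$ and independent randomness. Outside an event of probability $C/n$, it equals $G^\circ=U^\top(\hat G-sz+sy')$. Given $(x,\mathcal F_t)$,

$$G^\circ\sim N(sx,\varsigma^2I_n),\qquad\varsigma^2=1+s^2\sigma^2 .$$

For a multi-index $\beta$ with entries at most $k$, the Hermite statistic $(\varsigma/s)^{|\beta|}\mathrm{He}_\beta(G_R^\circ/\varsigma)$ is unbiased for $x_R^\beta$. Its second moment is at most $(k/s)^{Ck}$, by [15, Lemma 3]. These statistics are conditionally independent across regions.

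Substitute them for the monomials in $\widetilde H_t$, replace $G^\circ$ by $G$, and clip the result to $[0,1]$. The error of this estimator gives

$$\mathbb E\operatorname{Var}(\widetilde H_t\mid\mathcal F_{t+\alpha})\le(k/s)^{Ck}/n. \tag{E.1}$$

**Step 2: the extra measurements can be dispensed with.** Let $\Phi(x_R)$ be the vector of tensor Chebyshev polynomials of degree at most $k$ in each variable, orthonormal for the product arcsine law. Then $|\Phi|^2\le(2k+1)^r$, and $P_R=\langle q_R,\Phi\rangle$ with $q_R$ being $\mathcal F_t$-measurable and $|q_R|\le1$.

The function

$$N(t)=\operatorname{avg}_R\mathbb E\big|\mathbb E[\Phi(x_R)\mid\mathcal F_t]\big|^2$$

is nondecreasing and bounded by $(2k+1)^r$. The law of total variance and the orthogonality of martingale increments give

$$\mathbb E\operatorname{Var}(\widetilde H_t\mid\mathcal F_t)\le\mathbb E\operatorname{Var}(\widetilde H_t\mid\mathcal F_{t+\alpha})+N(t+\alpha)-N(t).$$

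The average of the last difference over $t\in[0,w]$ is at most $\alpha(2k+1)^r/w\le C/k^2$.

Take $k=\lfloor c/\omega(1/n)\rfloor$. Then $k/s\le(\log n)^C$, so the right side of (E.1) is at most $n^{-1/2}$ for small $c$. Hence $\mathbb E\operatorname{Var}(H\mid D)\le C\,\omega(1/n)^2$ for every prior, as required. ∎
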